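# A Minimal-Surface Theory for Order-Preserving Reduction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the second-moment model of floating-point summation, a reduction tree $T$ has cost $\langle K_T,M\rangle$, where $K_T$ is its common-ancestor kernel and $M$ is the input second-moment matrix. We ask how small this cost can be made by moving brackets, without permuting the inputs. Realize the inputs as vectors with Gram matrix $M$, and let $A$ be the least area of a disc spanning the closed polygon of their prefix sums. With $W=\operatorname{tr}M$ and $Q=\mathbf 1^\top M\mathbf 1$, we prove that the least cost $C^\star$ satisfies

$$4A+Q-W\;\le\;C^\star\;\le\;\frac{2\pi}{\ln 2}A+Q+\frac{\pi^2}{4\ln 2}(W+Q)$$

for every positive semidefinite $M$. Neither coefficient of $A$ can be improved. For uncorrelated centered inputs, $2\pi A/\ln2$ equals $W$ times the Shannon entropy of the normalized variances, up to $O(W)$. The upper bound thus extends the Gilbert–Moore entropy bound to arbitrary correlations, with a larger additive constant.

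A polygon on a line spans no area. Hence every real vector $p$ with sum $s$ has a data-dependent bracketing of cost at most $3.56\|p\|_2^2+4.56s^2$, whatever its length. We also bound the price of limiting the tree height, with the optimal worst-case order. For stationary inputs, we show that pairwise summation minimizes $\langle K_T,M\rangle+W$ among bracketings up to an absolute factor.

## 1. Introduction

A program that adds $p_1,\dots,p_k$ can exploit associativity without exploiting commutativity. It then combines only adjacent runs of inputs, so every partial sum covers a contiguous range of memory or of ranks. We call such a reduction tree a *bracketing*. Sequential, blocked, and pairwise summation are all bracketings.

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1] measure a tree by the expected sum of its squared partial sums,

$$C(T)=\mathbb E\sum_{v\in\operatorname{int}(T)}q_v^2=\langle K_T,M\rangle,\qquad M=\mathbb E[pp^\top].$$

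Here $q_v$ is the exact sum below node $v$, and $(K_T)_{ij}$ counts the internal nodes above both $i$ and $j$. For independent centered inputs, they identify the minimization of $C(T)$ with Huffman coding. Its order-preserving counterpart is alphabetic coding, and the Gilbert–Moore bound [2] gives

$$WH\le C^\star\le W(H+2),\qquad C^\star:=\min_{\text{bracketings }T}C(T),\tag{1}$$

where $W=\operatorname{tr}M$ and $H$ is the entropy, in bits, of the normalized variances.

Correlation breaks both sides of (1). Unit-variance inputs with $M_{ij}=(-1)^{i-j}$ and even $k$ have $C^\star=0$. Unit-variance inputs with $M_{ij}=\cos(2\pi(i-j)/k)$ have $C^\star\ge k\cot(\pi/k)-k\sim k^2/\pi$, as we show below, although their total is also zero. What quantity replaces entropy?

The answer is the area in Plateau's problem. The prefix sums of the inputs form a closed polygon in a Euclidean space. We show that the least area $A$ of a disc spanning this polygon determines $C^\star$ within the factor $\pi/(2\ln2)<2.27$, apart from terms of order $W+Q$, where $Q=\mathbb E(\sum_ip_i)^2$. The argument has three layers.

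*Layer 1 (trees give surfaces).* A bracketing triangulates the polygon, and its cost controls the area of the triangles. This gives the lower bound.

*Layer 2 (surfaces give trees).* A least-area disc has a conformal parametrization. Its boundary values supply a clock along the polygon. Pairwise summation with respect to this clock has a cost governed by the Douglas functional, which equals the area.

*Layer 3 (clock times become indices).* The clock may cut through the middle of an input. We move each cut to an adjacent vertex by stochastic rounding. Its variance is represented exactly by replacing each side of the polygon with a semicircle in a new dimension.

### 1.1 Design Workflow

Given $M$, the usual interval recurrence finds an optimal bracketing in $O(k^3)$ operations. It does not say how large the optimum is, or whether a standard tree is already close to it. Table 1 lists what the area tells us about these questions.

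**Table 1.** Best bracketing cost, including the leaf term $W$.

| Inputs | Order of $C^\star+W$ | Section |
|---|---|---|
| Arbitrary $M$ | $A+W+Q$ | 3.1 |
| Uncorrelated and centered | $W(H+1)$ | 3.2 |
| Known real data $p$ with sum $s$ | $\Vert p\Vert_2^2+s^2$ | 4.1 |
| Stationary, spectral measure $F$ | $k\int\min(k,\pi/\theta)\,dF(\theta)$ | 4.3 |

Section 2 sets up the polygon. Section 3 proves the area law, its sharpness, and its bounded-height form. Section 4 applies it to particular inputs, and Section 5 discusses earlier work.

## 2. Prefix-Sum Polygon Model

Let $k\ge2$, and choose vectors $x_1,\dots,x_k\in\mathbb R^d$ with Gram matrix $M$. Write $|\cdot|$ for the Euclidean norm. From now on, $q_v$ denotes the sum of the $x_i$ below $v$, and $v_1,v_2$ are the left and right children of $v$. Then

$$C(T)=\sum_{v\in\operatorname{int}(T)}|q_v|^2,\qquad W=\sum_i|x_i|^2,\qquad Q=\Bigl|\sum_ix_i\Bigr|^2.$$

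This notation covers random scalar inputs, known scalar data ($d=1$), and known vectors added coordinatewise on one shared tree.

### 2.1 Cost and Rounding Error

In the constant-$\nu$ model of [1], the leading mean-square error is $\nu u^2C(T)$, where $u$ is the unit roundoff. If the leaves are products rounded with the same parameters, it is $\nu u^2(C(T)+W)$. Under stochastic rounding, the recurrence of [1] also gives a rigorous bound.

**Proposition 2.1 (Stochastic-rounding bound).** *Add floating-point vectors $x_i$ coordinatewise on a tree $T$ of height $h$. Assume standard stochastic rounding with independent draws, gradual underflow, and no overflow. The error $e_T$ satisfies*

$$\mathbb E|e_T|^2\le u^2(1+u^2)^hC(T).$$

*Proof.* Consider one coordinate. Rounding a sum $y$ has conditional variance at most a quarter of the squared grid spacing, hence at most $u^2y^2$. Sums in the subnormal range are exact. By [1, §2.1], the mean-square errors therefore satisfy $V_v\le(1+u^2)(V_{v_1}+V_{v_2})+u^2q_v^2$. Unroll this inequality and sum over coordinates. ∎

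### 2.2 Spanning Area

The *filling area* of a closed Lipschitz curve $\Gamma$ is

$$\operatorname{Area}(\Gamma)=\inf_f\int_{\mathbb D}|\partial_1f\wedge\partial_2f|.$$

The infimum runs over Lipschitz maps of the closed unit disc whose boundary values traverse $\Gamma$ once, weakly monotonically. The curve and the disc may intersect themselves, and overlapping sheets count with multiplicity.

**Definition 2.2 (Prefix-sum polygon).** Put $S_0=0$ and $S_j=x_1+\dots+x_j$. Let $P$ be the closed polygon $S_0,S_1,\dots,S_k,S_0$, and set $A=\operatorname{Area}(P)$.

Orthogonal projection onto the span of the $x_i$ does not increase area, so $A$ depends only on $M$. We use three elementary properties.

- **Gluing.** If a Lipschitz homotopy of area $a$ joins two curves, their filling areas differ by at most $a$. Reparametrizing a curve takes a homotopy of area zero. In particular, $A$ is continuous in the vertices.
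- **Signed area.** In the plane, Stokes' theorem gives $A\ge\frac12\bigl|\sum_{i<j}\det(x_i,x_j)\bigr|$.
- **Triangulation.** A bracketing fills $P$ with one triangle per internal node. The sides of that triangle are $q_{v_1}$, $q_{v_2}$, and $q_v$. Thus

$$A\le\frac12\sum_{v\in\operatorname{int}(T)}|q_{v_1}\wedge q_{v_2}|.\tag{2}$$

For random scalar inputs that are centered, $|q_{v_1}\wedge q_{v_2}|$ is the product of the operands' standard deviations and $\sqrt{1-r^2}$, where $r$ is their correlation. Area therefore charges nothing for adding perfectly correlated or anticorrelated operands.

### 2.3 The Douglas Functional

Identify the unit circle with $\mathbb R\cup\{\infty\}$ by a Möbius map. For a continuous closed curve $g$, define

$$\mathcal D(g)=\frac1{2\pi}\int_0^\infty\!\!\int_{\mathbb R}\frac{|g(t+h)-g(t)|^2}{h^2}\,dt\,dh.$$

This functional is Möbius invariant. It equals the Dirichlet energy $\frac12\int_{\mathbb D}|\nabla f|^2$ of the harmonic extension $f$ of $g$. We use the classical solution of Plateau's problem in the following form [3]; see also [4, Chapter 4] and [5].

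**Theorem 2.3 (Douglas).** *For every rectifiable Jordan curve $\Gamma$ in a Euclidean space, there is a homeomorphism $g:\mathbb R\cup\{\infty\}\to\Gamma$ with $\mathcal D(g)\le\operatorname{Area}(\Gamma)$.*

Conversely, if $g$ is a Lipschitz parametrization of any closed curve $\Gamma$, then

$$\operatorname{Area}(\Gamma)\le\mathcal D(g).\tag{3}$$

Indeed, the restriction of $f$ to the disc of radius $r<1$ is smooth, and its area is at most its energy. Its boundary curve has bounded length and tends uniformly to $g$ as $r\to1$. The straight-line homotopy to $g$ therefore has area tending to zero, and gluing gives (3).

## 3. The Area Law and Its Extremal Inputs

### 3.1 The Two-Sided Bound

A least-area disc may have interior points far from every prefix sum, and a least-area triangulation may consist of long, thin triangles. Neither object need resemble a cheap tree. Nevertheless, small area always forces a cheap tree to exist.

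**Theorem 3.1 (Area law).** *For every $k\ge2$ and every positive semidefinite $k\times k$ matrix $M$,*

$$4A+Q-W\;\le\;C^\star\;\le\;\frac{2\pi}{\ln2}A+Q+\frac{\pi^2}{4\ln2}(W+Q).\tag{4}$$

*In particular, $\frac12(A+W+Q)\le C^\star+W\le9.07\,(A+W+Q)$.*

*Proof of the lower bound.* Apply $|a\wedge b|\le\frac12(|a|^2+|b|^2)$ in (2). Every node except the root is a child exactly once, so $4A\le C(T)-Q+W$.

*Proof of the upper bound.* All quantities in (4) are continuous in the vertices, so we may assume that $S_0,\dots,S_k$ are distinct. Put $x_{k+1}=-S_k$. The sides of $P$ are then $x_1,\dots,x_{k+1}$, and their squared lengths sum to $W+Q$.

*Step 1: lift the sides to semicircles.* Let $e_1,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+1}$. In $\mathbb R^d\oplus\mathbb R^{k+1}$, define

$$\Gamma_i(\theta)=\Bigl(S_{i-1}+\theta x_i,\ \sqrt{\theta(1-\theta)}\,|x_i|\,e_i\Bigr),\qquad0\le\theta\le1.$$

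The arc $\Gamma_i$ is a semicircle whose diameter is the $i$th side. Different arcs use different new coordinates, so their concatenation $\Gamma$ is a rectifiable Jordan curve. Gluing a half-disc to each side of $P$ gives

$$\operatorname{Area}(\Gamma)\le A+\frac\pi8(W+Q).\tag{5}$$

Take $g$ from Theorem 2.3. After a Möbius map and possibly a reflection, $g(\infty)=(S_0,0)$ and $g$ visits $\Gamma_1,\dots,\Gamma_{k+1}$ in order as $t$ increases.

*Step 2: round clock times to vertices.* Let $\xi_1,\dots,\xi_{k+1}$ be independent and uniform on $(0,1)$. Assign input $i$ the time $y_i=g^{-1}(\Gamma_i(\xi_i))$, so that $y_1<\dots<y_{k+1}$. For an interval $I=[t,t')$, put

$$B(I)=\{i:y_i\in I\},\qquad Z(I)=\mathbf 1_{\{\#B(I)\ge2\}}\Bigl|\sum_{i\in B(I)}x_i\Bigr|^2.$$

We claim that

$$\mathbb E_\xi Z(I)\le|g(t')-g(t)|^2.\tag{6}$$

If $g(t)$ and $g(t')$ lie on one arc, then $\#B(I)\le1$ and $Z(I)=0$. Otherwise, write $g(t)=\Gamma_i(\theta)$ and $g(t')=\Gamma_j(\theta')$ with $i<j$. Then

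$$\sum_{l\in B(I)}x_l=\bigl(S_{j-1}+\mathbf 1_{\{\xi_j<\theta'\}}x_j\bigr)-\bigl(S_{i-1}+\mathbf 1_{\{\xi_i<\theta\}}x_i\bigr).$$

The two indicators are independent, with means $\theta'$ and $\theta$. The expected squared norm of this sum is therefore

$$|S_{j-1}+\theta'x_j-S_{i-1}-\theta x_i|^2+\theta'(1-\theta')|x_j|^2+\theta(1-\theta)|x_i|^2.$$

This is exactly $|g(t')-g(t)|^2$, which proves (6).

*Step 3: bisect the clock.* We use a randomly shifted and scaled dyadic grid [6]. Let $U$ be uniform on $[0,1)$ and let $(\omega_l)_{l\in\mathbb Z}$ be fair bits, all independent of each other and of the $\xi_i$. The grid intervals at level $n\in\mathbb Z$ are

$$2^U\Bigl(2^nj+\sum_{l<n}\omega_l2^l+[0,2^n)\Bigr),\qquad j\in\mathbb Z.$$

Each is the union of two intervals at level $n-1$. Given $U$, the level-$n$ grid has spacing $2^{n+U}$ and a uniform offset. Almost surely, some grid interval contains all the $y_i$.

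The distinct nonempty sets $B(I)$, as $I$ ranges over the grid, are the nodes of a bracketing $T^+$ of $x_1,\dots,x_{k+1}$. Indeed, they are sets of consecutive indices, any two are nested or disjoint, and they include the full set and all singletons. Each nonsingleton splits into two such sets when we bisect the smallest interval that produces it.

Thus $C(T^+)\le\sum_IZ(I)$. By (6) and Tonelli's theorem,

$$\begin{aligned}
\mathbb E\,C(T^+)&\le\sum_{n\in\mathbb Z}\int_0^12^{-(n+U)}\int_{\mathbb R}|g(t+2^{n+U})-g(t)|^2\,dt\,dU\\
&=\frac1{\ln2}\int_0^\infty\!\!\int_{\mathbb R}\frac{|g(t+h)-g(t)|^2}{h^2}\,dt\,dh=\frac{2\pi}{\ln2}\mathcal D(g).
\end{aligned}$$

Here we substituted $h=2^{n+U}$, for which $dU=dh/(h\ln2)$. By Theorem 2.3 and (5), some realization satisfies

$$C(T^+)\le\frac{2\pi}{\ln2}A+\frac{\pi^2}{4\ln2}(W+Q).$$

*Step 4: remove the closing side.* The subtrees hanging off the path from the root of $T^+$ to leaf $k+1$ cover index ranges $(a_{l-1},a_l]$, where $0=a_0<a_1<\dots<a_r=k$. Keep these subtrees and add their totals from left to right. This gives a bracketing $T$ of $x_1,\dots,x_k$.

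The discarded internal nodes had sums $-S_{a_0},\dots,-S_{a_{r-1}}$. The new ones have sums $S_{a_2},\dots,S_{a_r}$. Hence $C(T)\le C(T^+)+|S_k|^2=C(T^+)+Q$, and (4) follows.

For the last assertion, average the bounds $C^\star+W\ge4A+Q$ and $C^\star+W\ge W$, and use $2\pi/\ln2<9.07$ and $\pi^2/(4\ln2)<3.56$. ∎

Both additive terms in the upper bound are needed. The root alone costs $Q$, and the scalar inputs $(1,1,-2)$ have $A=Q=0$ but $C^\star=1$.

### 3.2 Extremal Inputs

The coefficient $2\pi/\ln2$ converts area into bits. It is attained asymptotically by uncorrelated inputs.

**Proposition 3.2 (Area equals entropy).** *Let $M=\operatorname{diag}(w_1,\dots,w_k)$ with all $w_i>0$, and let $H=\sum_i(w_i/W)\log_2(W/w_i)$. Then*

$$\Bigl|\frac{2\pi}{\ln2}A-WH\Bigr|\le15W.$$

*Proof.* Here $Q=W$, and $C^\star\ge WH$ by (1). Theorem 3.1 gives $2\pi A/\ln2\ge WH-8.12W$.

For the other direction, divide $[0,W]$ into consecutive intervals of lengths $w_i$. Let $\phi_i$ rise linearly from $0$ to $1$ on the $i$th interval and be constant on either side of it. Let $\phi_0$ do the same on $[W,2W]$, and put $w_0=W$. Then $g=\sum_{i\ge1}(\phi_i-\phi_0)x_i$ is a Lipschitz parametrization of $P$.

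Write $\Delta_h\phi(t)=\phi(t+h)-\phi(t)$. We have $0\le\Delta_h\phi_i\le\min(1,h/w_i)$ and $\int\Delta_h\phi_i=h$. Orthogonality of the $x_i$ now gives

$$\int|\Delta_hg|^2\le\sum_{i=0}^kw_i\int(\Delta_h\phi_i)^2\le\sum_{i=0}^k\min(w_ih,h^2).$$

The range $0<h\le W$ therefore contributes at most

$$\sum_{i=0}^kw_i\Bigl(1+\ln\frac W{w_i}\Bigr)=WH\ln2+2W$$

to $2\pi\mathcal D(g)$. Since $|g|^2\le W$ and $g$ vanishes outside $[0,2W]$, we also have $\int|\Delta_hg|^2\le8W^2$. The range $h>W$ thus contributes at most $8W$. Apply (3) and $10/\ln2<15$. ∎

At the other extreme are the polygons that approximate Lévy's C curve [7].

**Proposition 3.3 (Equality in the lower bound).** *Let $k=2^n$ and $x_j=\mathrm i^{\,b(j-1)}\in\mathbb C\cong\mathbb R^2$, where $b$ is the binary digit sum. Then $W=Q=k$ and $C^\star=4A=k\log_2k$.*

*Proof.* Every internal node of the pairwise tree has $q_{v_2}=\mathrm iq_{v_1}$. By induction, $|q_v|^2$ is the number of leaves below $v$. Hence $Q=k$ and the tree costs $kn$. Each triangle is positively oriented and has area $|q_v|^2/4$, so the signed area of $P$ is $kn/4$. Theorem 3.1 gives $kn\le4A\le C^\star\le kn$. ∎

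Both for $M=I_k$ and for the Lévy polygons, $A/(W+Q)\to\infty$. This proves sharpness.

**Corollary 3.4 (Optimal coefficients).** *Let $a,c$ be constants. If $C^\star\le aA+c(W+Q)$ for all $k$ and $M$, then $a\ge2\pi/\ln2$. If $C^\star\ge aA-c(W+Q)$ for all $k$ and $M$, then $a\le4$.*

### 3.3 Bounded Height

The trees in Theorem 3.1 can be tall. Because area changes little when short runs are replaced by chords, we can trade cost for height. Let $L=\sum_i|x_i|$.

**Theorem 3.5 (Height–cost trade-off).** *For every integer $N\ge1$, some bracketing $T$ of height at most $2N+\log_2k$ satisfies*

$$C(T)\le\frac{2\pi}{\ln2}A+3.56W+4.56Q+\frac{14L^2}N.$$

*Conversely, for every even $k$ there are scalar inputs with $A=Q=0$ and $W=L=k$ on which every bracketing of height $h$ costs at least $L^2/(h+1)-W$.*

Thus the order $L^2/N$ is necessary in the worst case whenever $\log_2k\le N=o(k)$.

*Proof.* We first bracket a run of $m$ inputs with total length $\ell$, using height at most $\lceil\log_2m\rceil+1$ and cost at most $8\ell^2$. If $\ell=0$, pairwise summation suffices.

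Otherwise, follow Gilbert and Moore [2]. Partition $[0,1)$ into consecutive intervals of lengths $\rho_i=\frac12(|x_i|/\ell+1/m)$, and bracket their midpoints by repeated bisection of $[0,1)$. The midpoints are at least $1/(2m)$ apart, which gives the height bound.

If a dyadic interval of length $2^{-t}$ contains at least two midpoints, their weights $\rho_i$ sum to at most twice the distance between the outermost two. The corresponding inputs therefore have total length at most $2^{2-t}\ell$. The nodes arising at level $t$ are disjoint, so together they cost at most $2^{2-t}\ell^2$. Summing over $t\ge0$ gives $8\ell^2$.

Now assume $L>0$, and lay the inputs along $(0,L]$ as half-open intervals of lengths $|x_i|$. Mark each input that contains one of the points $jL/N$, $1\le j<N$. There are at most $N-1$ marked inputs and at most $N$ maximal unmarked runs. The lengths of these runs satisfy $\ell_b\le L/N$, so $\sum_b\ell_b^2\le L^2/N$.

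Bracket each run as above and replace it by its total. By (2) for the sequential tree, a run and its chord have filling area at most $\ell_b^2/4$. The shortened sequence therefore has

$$A'\le A+\frac{L^2}{4N},\qquad W'\le W+\frac{L^2}N,\qquad Q'=Q.$$

It has at most $2N-1$ terms, so any bracketing of it has height at most $2N-2$. Apply Theorem 3.1 to it, unless it has only one term. The total coefficient of $L^2/N$ is at most $8+2.27+3.56<14$, and the total height is at most $2N-1+\lceil\log_2k\rceil$.

For the converse, take $k/2$ ones followed by $k/2$ minus ones. The nodes containing both signs form a path with at most $h$ nodes. At most $h+1$ subtrees hang off this path, and each contains only one sign. By Cauchy–Schwarz, their squared totals sum to at least $k^2/(h+1)$. Those that are single leaves account for at most $W$. ∎

## 4. Input Families

### 4.1 Known Real Data

For centered i.i.d. inputs of variance $\tau^2$, every tree chosen in advance has expected cost at least $\tau^2k\log_2k$ [1, §3.1]. If the brackets may depend on the data, the polygon lies on a line and the logarithm disappears.

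**Corollary 4.1 (Length-independent bound).** *Every $p\in\mathbb R^k$ with sum $s$ has a bracketing $T$, depending on $p$, with*

$$C(T)\le3.56\|p\|_2^2+4.56s^2.$$

*Under the assumptions of Proposition 2.1, its error satisfies*

$$\mathbb E\,e_T^2\le u^2e^{ku^2}\bigl(3.56\|p\|_2^2+4.56s^2\bigr).$$

*Proof.* We have $A=0$ and $h\le k-1$. Apply Theorem 3.1 and Proposition 2.1. ∎

For the i.i.d. inputs above, the expected cost is at most $8.12\,\tau^2k$. Theorem 3.5 gives height $2N+\log_2k$ for an additional cost of $14\|p\|_1^2/N$.

### 4.2 Shared Trees and Matrix Multiplication

When several sums share one tree, area measures the conflict between them. Take $k\ge3$ and $x_j=e^{2\pi\mathrm ij/k}$, the example from the introduction. By Corollary 4.1, the real parts and the imaginary parts can each be bracketed at cost $O(k)$. Together they trace a regular polygon of area $\frac k4\cot(\pi/k)$, so every shared bracketing costs at least $k\cot(\pi/k)-k$.

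For a matrix product $XY$, take $x_\ell=X_{:,\ell}Y_{\ell,:}$ with the Frobenius norm. Their Gram matrix is the matrix $G=(X^\top X)\circ(YY^\top)$ of [1, §4.2]. Theorem 3.1 then bounds the least value of $\langle K_T,G\rangle$ over bracketings on both sides, with $W=\operatorname{tr}G$ and $Q=\|XY\|_F^2$. The relevant polygon consists of the successive partial products, and the constants do not depend on the matrix dimensions.

For random vectors, the logarithmic term shrinks as the covariance approaches rank one.

**Corollary 4.2 (Nearly collinear vectors).** *Let $x_1,\dots,x_k$ be i.i.d. centered random vectors with covariance $\Sigma$. If the bracketing is chosen after seeing them, then*

$$\mathbb E\,C^\star\le\frac\pi{2\ln2}\sqrt{(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)}\;k\lceil\log_2k\rceil+8.12\,k\operatorname{tr}\Sigma.$$

*Proof.* Apply (2) to the pairwise tree. If the children of $v$ have $m_1$ and $m_2$ leaves, independence gives

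$$\mathbb E|q_{v_1}\wedge q_{v_2}|^2=m_1m_2\{(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)\}.$$

Use Jensen's inequality and $\sqrt{m_1m_2}\le(m_1+m_2)/2$. The internal subtree sizes sum to at most $k\lceil\log_2k\rceil$, and $\mathbb EW=\mathbb EQ=k\operatorname{tr}\Sigma$. Substitute these bounds into (4). ∎

### 4.3 Stationary Inputs

Suppose that

$$M_{ij}=\int_{[0,\pi]}\cos((i-j)\theta)\,dF(\theta)$$

for a finite positive measure $F$. This covers all weakly stationary inputs, including the AR(1) family studied in [1]. A nonzero mean contributes an atom at $\theta=0$.

Block variances can oscillate with block length, so one might hope to gain a large factor by tuning the brackets to $F$. Signed area rules this out. Let $T_{\rm pw}$ be the pairwise tree, which splits $m$ inputs into $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.

**Theorem 4.3 (Pairwise summation is near-optimal for stationary inputs).** *Put $J=k\int\min(k,\pi/\theta)\,dF(\theta)$. For every $k\ge2$ and every $F$,*

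$$J/5\le C^\star+W\le C(T_{\rm pw})+W\le12J.$$

*Proof.* For a fixed tree, both $C(T)+W$ and $J$ are linear in $F$. It suffices to treat a unit point mass at $\theta$, which is realized by $x_j=e^{\mathrm ij\theta}$. Put $\kappa=\min(k,\pi/\theta)$, so that $J=k\kappa$ and $W=k$.

For the lower bound, recall that $C(T)+W\ge\max(4A,Q,W)$. There are three cases.

- If $\theta\le\pi/k$, then $Q=\sin^2(k\theta/2)/\sin^2(\theta/2)\ge4k^2/\pi^2$, with $Q=k^2$ at $\theta=0$.
- If $\theta>\pi/2$, then $W=k>k\kappa/2$.
- If $\pi/k<\theta\le\pi/2$, then $k\sin\theta-1\ge k\theta/\pi$, and the signed area gives

$$4A\ge2\sum_{r=1}^{k-1}(k-r)\sin r\theta=\frac{k\sin\theta-\sin k\theta}{2\sin^2(\theta/2)}\ge\frac{2k}{\pi\theta}.$$

In each case, $C(T)+W\ge2k\kappa/\pi^2\ge k\kappa/5$.

For the upper bound, a node with $m$ leaves has $|q_v|\le\min(m,\kappa)$. In $T_{\rm pw}$, each root-to-leaf path contains at most two nodes with $2^t\le m<2^{t+1}$. The sizes of all such nodes therefore sum to at most $2k$. Counting leaves as nodes,

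$$C(T_{\rm pw})+W\le2k\sum_{t\ge0}\min(2^{t+1},\kappa^22^{-t})\le8\sqrt2\,k\kappa<12J.$$

The last sum consists of two geometric series of ratio $1/2$, each with largest term at most $\sqrt2\kappa$. ∎

Consequently, for a fixed stationary process, bracketings chosen in advance can achieve cost $O(k)$ exactly when $\int dF(\theta)/\theta<\infty$. A spectral density comparable to $\theta^{-\gamma}$ gives $C^\star+W$ of order $k$ for $\gamma<0$, order $k\log k$ for $\gamma=0$, and order $k^{1+\gamma}$ for $0<\gamma<1$.

## 5. Related Work

### 5.1 Summation Order and Probabilistic Roundoff

Higham advises keeping intermediate sums small [8]. Hallman and Ipsen bound the error on a general tree through $(\sum_vq_v^2)^{1/2}$ and deduce probabilistic bounds of order $u\sqrt h\,\|p\|_1$ [9]. Sao et al. introduce the contraction $\langle K_T,M\rangle$ and optimize it for i.i.d. inputs and for independent centered inputs [1]. Our results concern its minimum over bracketings for arbitrary $M$.

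Kao and Wang minimize $\sum_v|q_v|$ for scalar data, with permutations allowed [10]. They prove NP-hardness for mixed signs and give a logarithmic approximation. Corollary 4.1 concerns squared partial sums and keeps the input order.

### 5.2 Alphabetic Coding

Gilbert and Moore prove the upper bound in (1) and give the cubic dynamic program [2]. Their code bisects an interval on which each symbol occupies a length proportional to its weight. Our construction keeps the bisection but takes the lengths from a conformal parametrization. For diagonal $M$, their additive constant is better than ours.

### 5.3 Minimal Surfaces and Dyadic Polygons

The boundary functional and its relation to area are due to Douglas [3]. Random dyadic grids are a standard tool of harmonic analysis [6], and comparing dyadic sums with fractional Sobolev norms is a familiar technique. Bishop relates dyadic inscribed polygons, Sobolev regularity, and minimal surfaces in hyperbolic space [11]. Barequet and Sharir compute least-area triangulations of spatial polygons [12]. Young bounds filling areas by dyadic triangles [13], which is the direction expressed by (2).

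To our knowledge, the converse passage from least area to a triangulation on the given vertices with small squared chords is new. The same applies to the semicircle lift and the sharp constant $2\pi/\ln2$.

## 6. Summary and Limitations

For arbitrary second moments, the best bracketing cost lies between $4$ and $2\pi/\ln2$ times a Plateau area, up to $O(W+Q)$. Lévy polygons attain the first coefficient, and uncorrelated inputs attain the second asymptotically. The area reduces to entropy for uncorrelated centered inputs and vanishes for known real data. It also certifies pairwise summation for stationary inputs.

### 6.1 Limitations

- The theorems bound the cost $C(T)$. They yield rigorous error upper bounds under stochastic rounding. Reading the lower bounds, or the round-to-nearest case, as statements about actual error requires the constant-$\nu$ model. We report no experiments.
- We prove optimality of the two area coefficients over all dimensions. We do not claim that the additive constants or the constants in Theorem 4.3 are optimal.
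- Data-dependent brackets must be computed. The cubic recurrence is far more expensive than compensated summation, so Corollary 4.1 describes what associativity can achieve rather than a competitive algorithm.
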